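# Verifiable Tree Ensembles with Near-Optimal Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable learning restricts the shape of a tree ensemble so that its robustness can be checked exactly and efficiently. We ask how much attacker budget such restrictions give up, compared with the best classifier of any kind. For every finite $p\ge1$, large-spread and well-typed ensembles of polynomial size lose a factor polynomial in the number $d$ of features against $L_p$-attackers, already on four instances. For large-spread ensembles the worst-case loss is $d^{1/(p+1)}$, up to logarithmic factors. We then introduce *nested ensembles*, whose loss does not depend on $d$. On any dataset of $n$ instances, a deterministic polynomial time algorithm trains a nested ensemble with $O(dn^{1+\varepsilon})$ nodes that loses only a factor $O((\log n)^{1/p})$. The trained model can be verified exactly in polynomial time, for every input, $L_p$-norm and budget. We prove that this loss is optimal for nested ensembles of polynomial size, and that the tight bounds for $L_0$ and $L_\infty$ are $\Theta(\log n)$ and $\Theta(\log\log n)$. All lower bounds are unconditional.

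## 1 Introduction

A classifier deployed in an adversarial setting should withstand *evasion attacks*, which are small input changes chosen to cause a misprediction. For tree ensembles, deciding whether such an attack exists is NP-hard [1, 2].

*Verifiable learning* avoids this obstacle by training only models that are easy to analyze. Calzavara et al. introduced large-spread ensembles for majority voting [3] and extended them to boosting [4]. With boosted scores, verification takes linear time for $L_\infty$-attackers. For finite $p\ge1$ it is NP-hard, but admits a pseudo-polynomial algorithm. More recently, Calzavara, Cazzaro and Cordy proposed the larger class of well-typed ensembles [5].

This approach is only useful if the restricted class still contains a good model, and if training can find it. The existing training algorithms are greedy and, to our knowledge, the evidence for their quality is experimental. This leaves a basic question open. *If a dataset admits a robust classifier, can we efficiently train a small, exactly verifiable tree ensemble that is almost as robust?*

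We say that a model has *loss* $\alpha$ if, under budget $k$, it is robust on at least as many instances as any classifier is under budget $\alpha k$. For the existing classes the answer to the question is no. It becomes yes once sums are allowed to appear below splits. Table 1 collects the bounds.

| Attacker | Large-spread [3, 4] | Well-typed [5] | Nested |
|---|---|---|---|
| $L_p$, fixed $p\in\mathbb N$ | $\tilde\Theta(d^{1/(p+1)})$ | $\tilde\Omega(d^{1/(2p+1)})$ | $\Theta((\log n)^{1/p})$ |
| $L_0$ | $\Theta(\log n)$ | $O(\log n)$ | $\Theta(\log n)$ |
| $L_\infty$ | $\Theta(\log\log n)$ | $O(\log\log n)$ | $\Theta(\log\log n)$ |

*Table 1: Worst-case loss of models of polynomial size. A tilde hides factors polylogarithmic in $nd$.*

**Contributions.** The paper makes three contributions.

1. We define nested ensembles, which generalize large-spread ensembles and can be exported as ordinary boosted ensembles. We give an exact verification algorithm that takes polynomial time for every $L_p$-norm when scores are small integers (Section 3).
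2. We give a deterministic polynomial time training algorithm that attains the last column of Table 1 on every dataset, with near-linear size and small integer scores. The case of finite $p\ge1$ is our main result (Section 4).
3. We prove polynomial lower bounds for large-spread and well-typed ensembles, and show that the exponent is tight for the former. We also prove that the loss of our algorithm is optimal among nested ensembles of polynomial size, even with arbitrary real scores (Section 5).

## 2 Background

We mostly use the notation of [4], summarized in Table 2. We write $\mathbb N=\{1,2,\dots\}$, and $\log$ has base 2.

| Symbol | Meaning |
|---|---|
| $x,z\in\mathbb R^d$ | Instances, with components $x_f,z_f$ |
| $y\in\{+1,-1\}$ | Class label |
| $n$ | Number of instances in the dataset ($n\ge4$) |
| $N$ | Number of nodes of a model |
| $A_{p,k}$ | Attacker with norm $L_p$ and budget $k$ |

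*Table 2: Notation.*

### 2.1 Boosted Tree Ensembles

A *regression tree* is a leaf $\lambda(s)$ with score $s\in\mathbb R$, or a split $\sigma(f,v,t_l,t_r)$. A split sends $x$ to $t_l$ if $x_f\le v$, and to $t_r$ otherwise. A *boosted ensemble* $T$ adds the scores returned by its trees to obtain a raw prediction $\widehat T(x)$. It predicts $+1$ exactly when $\widehat T(x)\ge0$. Other decision thresholds can be absorbed into the scores of one tree.

### 2.2 Classifier Robustness

For $p\in\mathbb N\cup\{0,\infty\}$ and $k>0$, let $A_{p,k}(x)=\{z\in\mathbb R^d:\|z-x\|_p\le k\}$. Budgets are integers when $p=0$. A classifier $g$ is *robust* on $(x,y)$ if it predicts $y$ on all of $A_{p,k}(x)$.

We write $r_{p,k}(g,\mathcal D)$ for the fraction of a dataset $\mathcal D$ on which $g$ is robust. We write $\mathrm{opt}_{p,k}(\mathcal D)$ for its maximum over all functions $g:\mathbb R^d\to\{+1,-1\}$.

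**Definition 1 (Loss).** A model $g$ has *loss* $\alpha$ on $\mathcal D$ against $A_{p,k}$ if $r_{p,k}(g,\mathcal D)\ge\mathrm{opt}_{p,\alpha k}(\mathcal D)$.

The *separation* $\mathrm{sep}_p(S)$ of a dataset $S$ is the least $L_p$-distance between two instances with opposite labels. Some classifier is robust on all of $S$ against $A_{p,k}$ if and only if $\mathrm{sep}_p(S)>2k$.

### 2.3 Verifiable Classes of Tree Ensembles

Two splits *conflict* for $A_{p,k}$ if they test the same feature with thresholds $v,v'$ such that $\|v-v'\|_p\le2k$. For $p=0$, any two splits on the same feature conflict.

**Definition 2 (Large-Spread Ensemble [3, 4]).** An ensemble is *large-spread* if splits in different trees never conflict.

Well-typed ensembles [5] include all large-spread ensembles. The only other fact we use is immediate from their typing rules: if two splits in different trees conflict, then no instance reaches both.

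## 3 Robustness Verification of Nested Ensembles

### 3.1 Nested Ensembles

A boosted ensemble has a single sum, placed above all its splits. If many trees need the outcome of one test, each must repeat it, and the copies conflict. We let these trees share the test.

**Definition 3 (Nested Ensemble).** Consider the expressions
$$F::=\lambda(s)\ \mid\ \sigma(f,v,F_l,F_r)\ \mid\ F_1\oplus F_2,$$
where $\oplus$ adds raw predictions. An expression is a *nested ensemble* for $A_{p,k}$ if, at each sum $F_1\oplus F_2$, no split of $F_1$ conflicts with a split of $F_2$. It has *range* $B$ if all its sub-expressions take integer values in $[-B,B]$.

Every large-spread ensemble is nested. If the two children of each sum use disjoint features, the expression is nested for all attackers at once.

The *cell* $H_u$ of a node $u$ is the hyper-rectangle defined by the splits above $u$. We have
$$\widehat F(z)=\sum_{\text{leaves }u=\lambda(s)}s\cdot\mathbf 1[z\in H_u].\tag{1}$$
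Each summand is a regression tree with at most $2d$ splits. Hence $F$ can be exported as a boosted ensemble with $O(dN)$ nodes.

### 3.2 Verification Algorithm

Fix $F$, $(x,y)$ and $A_{p,k}$. The thresholds of $F$ on feature $f$ cut the real line into *elementary intervals*. For $z_f$ in the elementary interval $I$, define a cost $c_f(z_f)$ and a capacity $K$ as follows.

- For $p\in\mathbb N$, the cost is $\mathrm{dist}(x_f,I)^p$, plus a formal positive infinitesimal if the distance is not attained. The capacity is $K=k^p$.
- For $p=0$, the cost is $0$ if $x_f\in I$ and $1$ otherwise. The capacity is $K=k$.
- For $p=\infty$, the cost is $0$ if $I$ meets $[x_f-k,x_f+k]$ and $1$ otherwise. The capacity is $K=0$.

Let $c(z)=\sum_fc_f(z_f)$. The raw prediction is constant on each product of elementary intervals, and such a product meets $A_{p,k}(x)$ exactly when its cost is at most $K$. The algorithm has three steps.

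1. For each node $u$, compute the least cost $c_u$ of a point of $H_u$, with $c_u=\infty$ if $H_u$ is empty.
2. Working upwards, fill a table $C_u[s]$ for the integers $|s|\le B$. All entries are $\infty$ if $c_u>K$, and any entry above $K$ is replaced by $\infty$.
   - At a leaf $\lambda(s)$, set $C_u[s]=c_u$ and set the other entries to $\infty$.
   - At a split, take the entrywise minimum of the children's tables.
   - At a sum with children $u_1,u_2$, set $C_u[s]=\min_{s_1+s_2=s}\big(C_{u_1}[s_1]+C_{u_2}[s_2]-c_u\big)$.
3. Return True if and only if every $s$ with a finite entry at the root yields the label $y$.

**Theorem 1.** *If $F$ is nested for $A_{p,k}$ and has range $B$, the algorithm returns True if and only if $F$ is robust on $(x,y)$.*

*Proof.* We show by induction that $C_u[s]$ is the least cost of a point $z\in H_u$ with $c(z)\le K$ on which the sub-expression at $u$ has value $s$. This is clear for leaves and splits.

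Consider a sum $F_1\oplus F_2$ with $c_u\le K$. Say that $F_i$ *owns* $f$ if one of its thresholds on $f$ separates two values of cost at most $K$. For $p\ne0$, such a threshold lies in $[x_f-k,x_f+k]$. Thus, for every $p$, two owners of the same feature would conflict. Let $D_1$ be the features owned by $F_1$ and let $D_2$ be the rest. Among points whose coordinates each cost at most $K$, the value of $F_i$ depends only on $D_i$.

Let $o\in H_u$ minimize every $c_f$. Given $z\in H_u$ with $c(z)\le K$, let $z^i$ agree with $z$ on $D_i$ and with $o$ elsewhere. Then $\widehat F_i(z^i)=\widehat F_i(z)$, $c(z^i)\le K$, and $c(z^1)+c(z^2)-c_u=c(z)$.

Conversely, let $z^1,z^2\in H_u$ have cost at most $K$, and let $z$ agree with $z^i$ on $D_i$. Then $z\in H_u$, $\widehat F_i(z)=\widehat F_i(z^i)$, and $c(z)\le c(z^1)+c(z^2)-c_u$. The two directions give the recurrence. ∎

**Complexity.** The algorithm performs $O(N(d+B^2))$ arithmetic operations. This bound does not depend on $k$, and the features need not be discretized. The models trained below have $B\le16d$. They escape the NP-hardness result of [4], which relies on exponentially large scores.

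## 4 Training Nested Ensembles

We first consider a well-separated dataset $S$ with at most $n$ instances. Section 4.4 removes this assumption. Fix $\varepsilon\in(0,1]$. Hidden constants in this section depend only on $\varepsilon$.

### 4.1 Solution for $L_p$-Attackers

Let $p\in\mathbb N$. The algorithm splits as long as some feature varies widely among the instances that can reach the current node. When no feature does, the distance between the classes must be spread over many features. The algorithm then divides the features between the two children of a sum, and each child receives half of the vote. A child only has to resist half of the attack cost $k^p$, so it can split at a finer scale.

Two quantities control this process. A weight bounds the size of the model, and a potential ensures that dividing the features rarely makes the classes indistinguishable.

**Loads and weights.** Each node $u$ has a cell $\prod_fI_f$, a *level* $j$ equal to the number of sums above it, and a *block* $D_u$ of features that it may test. The root has all features. A split passes its block to both children, while a sum partitions it. For $x\in S$, put
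$$e_f(x,u)=\frac{\mathrm{dist}(x_f,I_f)^p}{8k^p},\qquad\rho_j=(8/2^j)^{1/p}\,k.$$

The *load* $\ell(x,u)$ is $0$ at the root and is unchanged by sums. From a split $u$ on feature $f$ at level $j$ to a child $u'$, it increases by $2^j\big(e_f(x,u')-e_f(x,u)\big)$. We call $x$ *alive* at $u$ if $\ell(x,u)\le1$.

Let $\Lambda=\lceil\varepsilon\log n\rceil$. An alive instance has weight $2^{\Lambda-\lfloor\Lambda\ell(x,u)\rfloor}$, and the others have weight $0$. The total weight $W_u$ is an integer, at most $n2^\Lambda$.

The *clamped value* $\tilde x_f$ is the point of the closure of $I_f$ nearest to $x_f$. The next lemma is a weighted form of Indyk's separator argument [6].

**Lemma 1.** *There is an integer $\beta\ge2$, with $\beta=O(\min\{p,\log\log n\})$, such that the following holds. Suppose that two instances alive at a node $u$ of level $j$ have clamped values more than $\beta\rho_j$ apart on feature $f$. Then one can efficiently find a split on $f$ whose children have weights $W_l,W_r\ge1$ with*
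$$W_l^{1+2\varepsilon}+W_r^{1+2\varepsilon}\le W_u^{1+2\varepsilon}.$$

*Proof.* Choose a constant $\kappa\in(0,1)$ with $(1+\kappa)^3\le2^\varepsilon(1-\kappa)$. For $i\ge0$, put
$$q_i=2^{-(1+\varepsilon)^i},\qquad b_i=\lceil\log(1/(\kappa q_i))\rceil.$$
Let $h_i$ be the least integer power of two that is at least $\rho_j(b_i/\Lambda)^{1/p}$.

Let $i^*$ be the first index with $q_{i^*}<1/(n2^\Lambda)$. Then $i^*=O(\log\log n)$ and $(1+\varepsilon)^{i^*}=O(\Lambda)$. Since $b_i=O((1+\varepsilon)^i)$,
$$\sum_{i<i^*}\frac{h_i}{\rho_j}=O\Big(\sum_{i<i^*}(1+\varepsilon)^{(i-i^*)/p}\Big)=O(\min\{p,i^*\}).$$
Choose $\beta$ to be at least four times this bound.

Let $t_0$ be a clamped value that is a weighted median of the alive instances. By symmetry, assume that some alive instance has $\tilde x_f>t_0+\beta\rho_j/2$. Set $t_{i+1}=t_i+2h_i$, and let $Q(t)$ be the fraction of $W_u$ carried by instances with $\tilde x_f>t$. We have $Q(t_0)\le q_0$ and $Q(t_{i^*})\ge1/W_u>q_{i^*}$. Hence some $i$ satisfies $Q(t_i)\le q_i$ and $Q(t_{i+1})>q_{i+1}$. Split at $v=t_i+h_i$.

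If $\tilde x_f\le t_i$, passing to the right child increases $\mathrm{dist}(x_f,I_f)$ by at least $h_i$. As $(a+h)^p\ge a^p+h^p$ for $a,h\ge0$, the load increases by at least $b_i/\Lambda$. The weight is therefore multiplied by at most $2^{-b_i}\le\kappa q_i$. The same holds in the left child when $\tilde x_f>t_{i+1}$. No weight increases, so
$$W_r\le(1+\kappa)q_iW_u,\qquad W_l\le\big(1-(1-\kappa)q_i^{1+\varepsilon}\big)W_u.$$
Using $q_i^\varepsilon\le2^{-\varepsilon}$, we obtain
$$\frac{W_l^{1+2\varepsilon}+W_r^{1+2\varepsilon}}{W_u^{1+2\varepsilon}}\le1-(1-\kappa)q_i^{1+\varepsilon}+(1+\kappa)^3q_i^{1+2\varepsilon}\le1.$$
Finally, the median instance keeps its load in the left child, and an instance beyond $t_{i+1}$ keeps its load in the right child. Thus $W_l,W_r\ge1$. ∎

Call $u$ *narrow* if the hypothesis of Lemma 1 fails for every $f\in D_u$.

**The potential.** A *rival pair* at $u$ is a pair $x,x'$ of alive instances with opposite labels. The *share* of feature $f$ in this pair is
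$$a_f=\frac{2^j}{4\beta^p}\max\Big\{0,\ \frac{|x_f-x'_f|^p}{3^p\cdot8k^p}-e_f(x,u)-e_f(x',u)\Big\}.$$
The triangle inequality gives $|x_f-x'_f|\le\mathrm{dist}(x_f,I_f)+|\tilde x_f-\tilde x'_f|+\mathrm{dist}(x'_f,I_f)$. The maximum above is therefore at most $|\tilde x_f-\tilde x'_f|^p/(8k^p)$. In particular, $a_f\le1/4$ for all $f\in D_u$ when $u$ is narrow. Define
$$\Psi_u=\sum_{\text{rival pairs }x,x'}\Big(1-\frac{\ell(x,u)+\ell(x',u)}{2\beta^p}\Big)\prod_{f\in D_u}(1-a_f).$$
The first factor of each term lies in $[1/2,1]$.

**Lemma 2.**

1. *If $u$ is a split and all shares of features in $D_u$ are at most $1/2$, then each child $u'$ has $\Psi_{u'}\le\Psi_u$.*
2. *If $u$ is narrow, one can efficiently partition $D_u$ between the children $u_1,u_2$ of a sum so that $\Psi_{u_1}+\Psi_{u_2}\le2\Psi_u$. If $u$ has a rival pair and $\Psi_u\le1/6$, both parts are nonempty.*

*Proof.* For the first claim, all terms are nonnegative, so it suffices to consider a pair that is still rival at $u'$. Suppose its first factor decreases by $\delta$. That factor is then multiplied by at most $1-\delta$. Only the share of the tested feature $f$ changes, and it decreases by at most $\delta/2$. Since $1-a_f\ge1/2$, the factor $1-a_f$ is multiplied by at most $1+\delta$. The term does not increase.

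For the second claim, send each feature independently to a uniformly random child. Shares double with the level. In a given child, feature $f$ thus contributes the factor $1-2a_f$ or $1$ with equal probability, and the mean is $1-a_f$. Hence $\mathbb E[\Psi_{u_1}+\Psi_{u_2}]=2\Psi_u$. The conditional expectations are explicit sums of products, so we can assign the features one at a time without increasing them. If $u$ has a rival pair, a child with an empty block has potential at least $1/2$. This is impossible when $2\Psi_u\le1/3$. ∎

**Training algorithm.** Let $J=\lceil\log d\rceil+3$. Starting at the root, expand each node $u$ of level $j$ by the first rule that applies.

1. If all alive instances have the same label $y$, create the leaf $\lambda(2^{J-j}y)$.
2. If $u$ is not narrow, create a split on a feature of $D_u$ using Lemma 1.
3. If $j=J$ or $\Psi_u>1/6$, create the leaf $\lambda(0)$.
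4. Otherwise, create a sum using Lemma 2.

**Theorem 2.** *The algorithm returns an ensemble $F$ with range $16d$ and at most $8dn^{1+5\varepsilon}$ leaves, which is nested for every attacker. It is robust on all of $S$ against $A_{p,k}$ whenever*
$$\mathrm{sep}_p(S)^p\ge3^p\cdot8k^p\,\big(2+4\beta^p\ln(48n^2)\big).\tag{2}$$

*Proof.* Splits strictly decrease the weight, and sums strictly decrease the block while preserving the weight. Hence the algorithm terminates. By the two lemmas and induction, at most $|D_u|W_u^{1+2\varepsilon}$ leaves lie below $u$. At the root this is at most $d(2n^{1+\varepsilon})^{1+2\varepsilon}\le8dn^{1+5\varepsilon}$. A sub-expression at level $j$ has absolute value at most $2^{J-j}\le16d$. The children of each sum use disjoint features.

Now fix $(x,y)\in S$ and $z\in A_{p,k}(x)$. Walk down from the root, following $z$ at each split and choosing a uniformly random child at each sum. Call a node *active* if its cell contains $z$. The walk visits an active node of level $j$ with probability $2^{-j}$. By (1), $\widehat F(z)/2^J$ is the expected sign of the score of the final leaf. That sign equals $y$ unless one of three events occurs.

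*(a) The instance $x$ is not alive at the final leaf.* In the expected final load, the factor $2^j$ charged at a split cancels the probability $2^{-j}$ of visiting it. The expected load is therefore the total increase of the quantities $e_f$ over all active splits. For each $f$, the active nodes whose block contains $f$ form a single path. The increases of $e_f$ telescope along this path, and its last cell contains $z$. So the expected load is at most
$$\sum_f\frac{|x_f-z_f|^p}{8k^p}\le\frac18.$$
By Markov's inequality, this event has probability at most $1/8$.

*(b) The walk ends by rule 3 with $\Psi>1/6$.* This requires the walk to meet a narrow node. The first one, $u_0$, has level $0$ and is determined by $z$. At level $0$ the load equals $\sum_fe_f$. By (2), every rival pair at $u_0$ has $\sum_fa_f\ge\ln(48n^2)$. Hence $\Psi_{u_0}\le1/48$.

Sums are created only at narrow nodes, and splits never increase shares. From $u_0$ onwards, all shares in the current block are thus at most $1/2$. By Lemma 2, $\Psi$ is a nonnegative supermartingale along the rest of the walk. This event has probability at most $6/48=1/8$.

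*(c) The walk ends at level $J$.* The active leaves have disjoint nonempty blocks, so there are at most $d$ of them. This event has probability at most $d2^{-J}\le1/8$.

We conclude that $y\widehat F(z)\ge2^J(5/8-3/8)>0$. ∎

**Complexity.** There are polynomially many nodes, and each takes polynomially many arithmetic operations. Every threshold is a data coordinate plus a signed sum of the powers of two $h_i$. For rational inputs, all thresholds, loads and potentials are therefore rationals of polynomial length.

### 4.2 Solution for $L_\infty$-Attackers

Here a single tree suffices, as in Indyk's construction [6]. Run the algorithm with exponent $p'=\max\{1,\lceil\log d\rceil\}$ and budget $2k$. Then $A_{\infty,k}(x)\subseteq A_{p',2k}(x)$ and $\rho_0\le16k$.

At level $0$, an alive instance is within $\rho_0$ of the cell in every feature. At a narrow node of level $0$, two alive instances thus differ by at most $(\beta+2)\rho_0$ in every feature. Put $\beta'=16(\beta+2)=O(\log\log n)$.

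If $\mathrm{sep}_\infty(S)>\beta'k$, rule 1 applies at every such node, and the output is a single tree. Every attack on $x\in S$ reaches a leaf where $x$ has load at most $1/8$. Hence the tree is robust on $S$.

### 4.3 Solution for $L_0$-Attackers

Here we use feature partitioning [7]. Suppose that both labels occur and $\mathrm{sep}_0(S)\ge4k\ln(4n^2)$. Assign each feature to one of $4k$ blocks, uniformly and independently. Consider the combinations of a block and an oppositely labeled pair that agrees on the whole block. Their expected number is at most $4kn^2e^{-\mathrm{sep}_0(S)/(4k)}\le k$.

By conditional expectations, we find an assignment in which at least $3k$ blocks distinguish all such pairs. On each of these blocks, fit $S$ exactly by a tree with at most $n$ leaves and scores $\pm1$. An attack changes at most $k$ votes, so the ensemble is robust on $S$. It has at most $d$ trees and is large-spread for every attacker.

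### 4.4 Arbitrary Datasets

**Theorem 3.** *Fix $p$ and $\varepsilon>0$. Given any dataset $\mathcal D$ of $n$ instances and any budget $k$, a deterministic polynomial time algorithm returns a nested ensemble with $O(dn^{1+\varepsilon})$ nodes and loss*
$$\alpha=\begin{cases}O\big(\min\{p,\log\log n\}\,(\log n)^{1/p}\big)&p\in\mathbb N,\\O(\log n)&p=0,\\O(\log\log n)&p=\infty.\end{cases}$$
*Its robustness on any instance, against any attacker $A_{p',k'}$, can be decided exactly with $O(Nd^2)$ arithmetic operations.*

*Proof.* Choose an integer $\alpha$ of the stated order such that separation above $2\alpha k$ suffices for the relevant construction above, run with $\min\{1,\varepsilon/5\}$ in place of $\varepsilon$.

As in adversarial pruning [8], join two oppositely labeled instances when their distance is at most $2\alpha k$. This graph is bipartite, so a maximum independent set $S$ can be found in polynomial time. The instances on which any classifier is robust against $A_{p,\alpha k}$ form an independent set. Hence $|S|/n\ge\mathrm{opt}_{p,\alpha k}(\mathcal D)$. Train on $S$, and verify with Theorem 1. ∎

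The guarantee extends to unseen instances at a nonparametric rate.

**Corollary 1.** *Suppose that the support of a distribution can be partitioned into $M$ sets of $L_p$-diameter at most $k/2$, and fix a classifier $g$. With probability $1-\delta$ over $n$ samples, the robustness of the trained model on the distribution against $A_{p,k/2}$ is at least that of $g$ against $A_{p,\alpha k}$, minus $O(\sqrt{(M+\log(1/\delta))/n})$.*

*Proof.* Let $E$ be the union of the labeled parts $P\times\{y\}$ that meet $S$. By the triangle inequality, the model is robust on $E$ against $A_{p,k/2}$. The empirical measure of $E$ is at least $|S|/n\ge r_{p,\alpha k}(g,\mathcal D)$. Apply Hoeffding's inequality to the robustness of $g$ and to each of the $4^M$ possible sets $E$. ∎

## 5 Lower Bounds

All lower bounds in this section allow arbitrary depth and arbitrary real scores.

### 5.1 Large-Spread and Well-Typed Ensembles

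Fix $p\in\mathbb N$ and an integer $G\ge2$, and let $d=G^p+1$. Write an instance as $(a,w)$, where $a$ is the first feature. Label $(0,\mathbf 0)$ and $(G,\mathbf 1)$ by $+1$, and label $(0,\mathbf 1)$ and $(G,\mathbf 0)$ by $-1$.

These four instances have separation $G$. By Theorem 2, a nested ensemble with $O(d)$ nodes is robust on them with budget $\Omega(G)$.

**Theorem 4.** *Let $T$ have $N$ nodes and be robust on the four instances against $A_{p,k}$.*

1. *If $T$ is large-spread, then $(G/k)^{p+1}>(d-1)/(4\log N)$.*
2. *If $T$ is well-typed, then $(G/k)^{2p+1}>(d-1)/(32\ln(4N))$.*

*Proof.* Robustness implies $k<G$. For Boolean $w$, let $\Delta(w)=\widehat T(G,w)-\widehat T(0,w)$. Robustness gives
$$\Delta(w)<0\ \text{ if $w$ has at most $k^p$ ones},\qquad\Delta(w)>0\ \text{ if $w$ has at most $k^p$ zeros}.\tag{3}$$

Call a split a *gate* if it tests the first feature at a threshold in $[0,G)$ and none of its ancestors does. The Boolean vectors $w$ for which $(0,w)$, or equivalently $(G,w)$, reaches a gate form a possibly empty subcube. The value $\Delta(w)$ is a sum over the gates whose subcube contains $w$. Each contributes its right subtree at $(G,w)$ minus its left subtree at $(0,w)$.

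We use two facts. First, at most $m=2G/k$ thresholds in $[0,G)$ can be pairwise more than $2k$ apart. Second, on any subcube, a tree with at most $N$ leaves can be made constant by fixing at most $\log N$ more coordinates. Indeed, some leaf receives at least a $1/N$ fraction of the subcube.

*Large-spread case.* At most $m$ trees contain a gate. For each such tree $t$, make $t(0,\cdot)$ and $t(G,\cdot)$ constant. Then $\Delta$ is constant on a subcube with at most $2m\log N$ fixed coordinates. By (3), $k^p<2m\log N$, which is the first claim.

*Well-typed case.* Gates whose subcubes share a point belong to different trees and cannot conflict. So each $w$ lies in at most $m$ gate subcubes. Put $q=k^p/(4G^p)<1/4$ and $h=\ln(4N)/q\ge2\log N$.

Start with no coordinate fixed. Repeatedly choose an unprocessed gate whose subcube can be entered by fixing at most $h$ free coordinates. Fix them, and then make its two subtrees constant. All processed gates contain the current subcube, so there are at most $m$ rounds. At most $2mh$ coordinates are fixed.

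Suppose that $2mh\le k^p/2$. Set each free coordinate to $1$ independently with probability $q$. With probability at least $1/2$, this adds at most $k^p/2$ ones. Each unprocessed gate is reached with probability at most $(1-q)^h\le1/(4N)$. Hence some $w$ in the subcube has at most $k^p$ ones and reaches no unprocessed gate.

Symmetrically, some $w'$ in the subcube has at most $k^p$ zeros and reaches no unprocessed gate. Then $\Delta(w)=\Delta(w')$, contradicting (3). Thus $k^p<4mh$, which is the second claim. ∎

The exponent for large-spread ensembles is tight.

**Theorem 5.** *For fixed $p\in\mathbb N$, every dataset and budget admit a large-spread ensemble of polynomial size with loss $O(d^{1/(p+1)}\log^2n)$.*

*Proof.* Take $\beta'$ from Section 4.2. Put $m=\lceil d^{1/(p+1)}+4\beta'^p\rceil$, $\rho=(4/m)^{1/p}k$ and $\gamma=\beta'\rho\le k$. By the pruning step of Theorem 3, it suffices to fit robustly a dataset $S$ with
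$$\mathrm{sep}_p(S)\ge\gamma d^{1/p}+6km\ln(2n^2).$$

On the axis of each feature, place closed *zones* of length $3k$, separated by gaps of length $3k$. Assign them cyclically to $1,\dots,m$, and shift the pattern by an independent uniform offset in $[0,6km)$. Let $\phi_{i,f}(a)$ be the signed length of the zones of $i$ between $0$ and $a$. Apply these maps coordinatewise to obtain $\phi_i:\mathbb R^d\to\mathbb R^d$. A threshold test on $\phi_{i,f}(z_f)$ is equivalent to a test on $z_f$ with threshold in a zone of $i$.

Consider an oppositely labeled pair with coordinate differences $g_f=|x_f-x'_f|$. If $g_f>\gamma$, a zone overlaps the interval between $x_f$ and $x'_f$ by more than $\gamma$ for an interval of positions of length $g_f+3k-2\gamma\ge g_f$. The images under $\phi_{i,f}$ therefore differ by more than $\gamma$ with probability at least $\min\{1,g_f/(6km)\}$. Moreover,
$$\sum_{f:\,g_f>\gamma}g_f\ge\mathrm{sep}_p(S)-\gamma d^{1/p}\ge6km\ln(2n^2).$$
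A union bound shows that $\mathrm{sep}_\infty(\phi_i(S))>\gamma$ with probability at least $1/2$.

Fix offsets for which this holds for at least $m/2$ indices $i$. For each of them, Section 4.2 gives a tree that is robust on $\phi_i(S)$ against $A_{\infty,\rho}$. Rescale its scores to $\pm1$ and pull its thresholds back. The resulting ensemble is large-spread.

Since the zones are disjoint, every $z\in A_{p,k}(x)$ satisfies $\sum_i\|\phi_i(z)-\phi_i(x)\|_\infty^p\le k^p$. Fewer than $m/4$ trees see a displacement above $\rho$, so the majority is correct. ∎

### 5.2 Nested Ensembles against $L_0$- and $L_p$-Attackers

**Theorem 6.** *Fix $c\in\mathbb N$. In the worst case, nested ensembles with at most $(nd)^c$ nodes have loss $\Omega((\log n)^{1/p})$ for $p\in\mathbb N$, and $\Omega(\log n)$ for $p=0$.*

*Proof.* Let $K=13c+1$. Choose $k=K^{1/p}$, or $k=K$ when $p=0$, so that the attacker can flip $K$ Boolean features. Let $R$ be large and $d=2^R$.

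*The dataset.* A *gadget* consists of four disjoint sets $P_0,P_1,Q_0,Q_1$ of $R$ features each. For $a,b\in\{0,1\}$, it contributes the indicator vector of $P_a\cup Q_b$ with label $(-1)^{a+b}$. Draw $2d\cdot6^{4R}$ gadgets uniformly and independently, so that $d\le n\le d^{12}$. With probability tending to one, two properties hold.

- Different gadgets share fewer than $R$ features. A given pair violates this with probability at most $\binom{4R}{R}(4R/d)^R=2^{-R^2+O(R\log R)}$, and there are $2^{O(R)}$ pairs.
- For all disjoint $U,V$ of size at least $d/5$, some gadget has $P_0\cup P_1\subseteq U$ and $Q_0\cup Q_1\subseteq V$. Each gadget qualifies with probability at least $6^{-4R}$, so the failure probability is at most $3^de^{-2d}$.

Fix such a dataset. Its Hamming separation is $2R=\Theta(\log n)$. It remains to show that no nested ensemble $F$ with $N\le(nd)^c$ nodes is robust on all of it.

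*An additive restriction.* Remove every split that sends all Boolean points of its cell the same way. The remaining thresholds lie in $[0,1)$. As $k\ge1$, the children of each sum now test disjoint sets of features.

At each sum, keep only the child that tests more features, breaking ties arbitrarily. This leaves a decision tree. It has a leaf of depth at most $\lfloor d/10\rfloor$ whose path takes at most $K$ right branches. Otherwise it would have at least $\binom{\lfloor d/10\rfloor}{K}>d^{13c}\ge N$ nodes. Fix the features on this path accordingly.

Under this restriction, $\widehat F$ is a constant plus the sum of the children discarded along the path. These children test pairwise disjoint sets of at most $d/2$ features. Group the free features by the discarded child that tests them, using singletons for the others.

There are at least $9d/10$ free features. Add groups to a set $U$ until $|U|\ge d/5$, and let $V$ contain the remaining free features. Then $|U|\le7d/10$ and $|V|\ge d/5$. The restriction of $\widehat F$ is a function of the features in $U$ plus a function of those in $V$.

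*The attack.* Take a gadget for $(U,V)$. Its four instances are zero on the fixed features, so each can be made to satisfy the restriction with at most $K$ flips. The resulting attacks $z^{ab}$ satisfy
$$\widehat F(z^{00})+\widehat F(z^{11})=\widehat F(z^{01})+\widehat F(z^{10}).\tag{4}$$
Robustness would make the left side nonnegative and the right side negative. ∎

### 5.3 Nested Ensembles against $L_\infty$-Attackers

We use a distribution with doubly exponential tails, following Andoni, Croitoru and Pătraşcu [9]. The additional difficulty is that a sum can combine many trees with unrelated weights.

Fix integers $b\ge8$ and $L\ge1$, and put $q_j=2^{-b^j}$ and $\eta=2/b$. Define a pair $(X,Z)$ on $\{0,\dots,L\}^2$ as follows. For $1\le j\le L$, each of $(j-1,j)$ and $(j,j-1)$ has probability $q_j$. The remaining probability is on $(0,0)$. The two marginals coincide and give probability at least $q_j$ to $j$.

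Let $(x,z)$ consist of $d$ independent copies, so that $\|x-z\|_\infty\le1$. Write $\mu$ for the law of $x$, and $\varphi_E(x)=\Pr[z\in E\mid x]$. Then $\mathbb E\,\varphi_E=\mu(E)$.

**Lemma 3.** *Every hyper-rectangle $E$ satisfies $\mathbb E\,\varphi_E^2\le\mu(E)^{2-\eta}$.*

*Proof.* Both sides factor over the coordinates, so assume $d=1$. The empty and full intervals are trivial.

Suppose the least element of $E$ is $j\ge1$. Values $X<j-1$ contribute nothing, and $X=j-1$ contributes at most $q_j^2/q_{j-1}$. Values $X\ge j$ contribute at most $\Pr[X\ge j,Z\ge j]\le4q_j^b\le q_j^2$. The total is at most $q_j^2/q_{j-1}^2=q_j^{2-\eta}\le\mu(E)^{2-\eta}$.

If $0\in E$, its complement is an interval of the previous kind, with measure $\gamma\le2^{1-b}$. Since $b\ge8$, we have $\gamma^{1-\eta}\le\eta$. Hence
$$\mathbb E\,\varphi_E^2\le1-2\gamma+\gamma^{2-\eta}\le1-(2-\eta)\gamma\le(1-\gamma)^{2-\eta}.\qquad∎$$

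**Theorem 7.** *Fix $c\in\mathbb N$. In the worst case, nested ensembles with at most $(nd)^c$ nodes have loss $\Omega(\log\log n)$ for $p=\infty$.*

*Proof.* Let $k=1$, $b=20c+4$, and let $L$ be large. Put $d=q_L^{-2}$, $\tau=d^{-b/4}$ and $\theta=1/(10L)$. Call a hyper-rectangle *heavy* if its $\mu$-measure is at least $\tau$.

*The dataset.* For each unordered pair $\{f,g\}$ of features, draw $d^2$ independent *addresses* from $\mu$. Each address gives four instances, obtained by overwriting features $f,g$ with values in $\{0,L\}$. The label is $+1$ exactly when the two values agree. Thus $n=\Theta(d^4)$, $n\le2d^4$ and $L=\Theta(\log\log n)$.

Two addresses differ by $L$ on a feature overwritten in neither, except with probability $(1-q_L/2)^{d-4}=e^{-\Omega(\sqrt d)}$. So the separation is $L$ with probability tending to one.

Let $\nu_{fg}$ be the law of $z$ obtained by choosing a uniformly random address $x$ of $\{f,g\}$ and drawing $z$ given $x$. For $M$ independent copies of a nonnegative variable $Y$, the average falls below $(1-\theta)\mathbb EY$ with probability at most $\exp(-M\theta^2(\mathbb EY)^2/(2\mathbb EY^2))$ [10]. By Lemma 3, a heavy $E$ therefore satisfies
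$$\nu_{fg}(E)\ge(1-\theta)\mu(E),\tag{5}$$
except with probability $\exp(-\theta^2d^{3/2}/2)$. The grid has at most $(L+1)^{2d}$ hyper-rectangles. We can thus fix a dataset with separation $L$ for which (5) holds for all pairs and all heavy $E$.

*Two features that do not interact.* Let $F$ be nested with $N\le(nd)^c$ nodes. For large $L$ we have $N\tau\le\theta$. Remove every split that sends all grid points of its cell the same way.

For a feature $f$ and $i\in\{0,\dots,L-1\}$, at most one child of each sum has a threshold on $f$ in $[i,i+1)$. Keep that child, or an arbitrary child if there is none. This gives a decision tree $t_{f,i}$.

The heavy leaves of $t_{f,i}$ have total $\mu$-measure at least $1-\theta$. Each distinct feature tested on a path multiplies the measure of the leaf by at most $1-q_L$. The path to a heavy leaf therefore tests at most $\ln(1/\tau)/q_L\le\theta(d-1)$ features.

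Choose distinct $f,g$ uniformly and draw $z\sim\nu_{fg}$. By (5), the tree $t_{f,i}$ tests $g$ on input $z$ with probability at most $1-(1-\theta)^3\le3\theta$. The same holds with $f$ and $g$ exchanged. Since $2L\cdot3\theta<1$, there are $f,g,z$ such that, on input $z$, no $t_{f,i}$ tests $g$ and no $t_{g,i}$ tests $f$.

Consider a root-to-leaf path of $F$ that agrees with $z$ on all tests outside $\{f,g\}$. It cannot test both features. Suppose otherwise that its first test in $\{f,g\}$ is on $g$, at a node $u$, and that a later test on $f$ has threshold in $[i,i+1)$. Every sum above $u$ has this threshold in its child on the path. Hence $t_{f,i}$ contains $u$ and $z$ reaches it, a contradiction. The other order is symmetric.

*The attack.* By (1), once the other features are fixed as in $z$, the raw prediction is a function of feature $f$ plus a function of feature $g$. Overwriting these two features with values in $\{0,L\}$ gives attacks on the four instances of one address. They satisfy (4), so one of them succeeds. ∎

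Theorems 6 and 7 also apply to large-spread ensembles. The models of Sections 4.2 and 4.3 are large-spread, and hence well-typed. This completes Table 1.

## 6 Related Work

The closest work is the line on verifiable learning [3, 4, 5]. It introduced the composition of attacks that act on different features, and our verifier applies the knapsack view of [4] recursively. Those papers prove that their trained models are verifiable, but do not compare them with an optimal classifier. The $L_0$ construction in Section 4.3 is the feature partitioning of [7], with a short analysis of the separation it needs. The pruning step is due to Yang et al. [8].

Moshkovitz, Yang and Chaudhuri [11] studied robust trees for $L_\infty$-separated data. Their general size bound is exponential in $d$, and their smaller models require linear separability. Our bounds need no assumption on the data and are near-linear in its size.

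Expressions that mix splits and sums are known as alternating decision trees [12]. Requiring disjoint variables at a gate is the decomposability condition of knowledge compilation [13]. The restriction in Theorem 6 is related to the rectangle arguments used there [14].

Several ideas come from nearest neighbor search. The $\log\log n$ separator argument is Indyk's [6], and we do not claim the $L_\infty$ upper bound as new. Andoni, Croitoru and Pătraşcu [9] proved its optimality for search by decision trees. Reducing $L_p$ to large coordinates by subsampling or random scaling appears in [15, 16]. Such reductions succeed with good probability on a fixed query, whereas an attacker chooses the query after seeing the model. Theorem 2 arranges all the subsamples in one nested model, carries a single load across all scales, and holds for every attack.

## 7 Conclusion

Large-spread and well-typed ensembles can lose a polynomial factor in attacker budget against every $L_p$-attacker with finite $p\ge1$. Allowing sums below splits reduces this loss to $\Theta((\log n)^{1/p})$, independently of the dimension. The resulting models have near-linear size, are trained in deterministic polynomial time, and are exactly verifiable in polynomial time.

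Our results are worst-case bounds, and we have not evaluated the algorithm experimentally. The lower bounds concern the three classes studied here, not all verifiable classifiers. The exact exponent for well-typed ensembles remains open. It would also be useful to combine nesting with gradient-based training, and to identify assumptions under which it generalizes faster than in Corollary 1.
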